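\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{The Depth of Monotone Networks\\ for Hierarchical Generative Models}
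\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel proposed the symmetric Markov model on a tree as a source of data that can be learned efficiently, but only by deep algorithms. He asked how many layers a network needs in order to correlate with Belief Propagation when the alphabet is large and the model is below the Kesten--Stigum bound.

We answer this question unconditionally for monotone networks. The weights may be any nonnegative reals, and each unit may have its own nondecreasing activation. On a tree of height $h$ with $n$ leaves, the smallest such network of depth $D$ that correlates with the root has size $\exp(n^{\Theta(1/D)})$ for $2\le D\le ch/\log h$. The least depth at polynomial size is $\Theta(h/\log h)$. On trees of large degree we obtain an exact hierarchy: a network of depth $h$ and linear size is almost always correct and can be learned in polynomial time, while every monotone network of depth $h-1$ and polynomial size has vanishing advantage.

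The proof constructs a sparse noise that is statistically invisible, but that excites every shallow monotone network at least as much as the signal from the root does.
\end{abstract}

\section{Introduction}

A common explanation for the success of deep networks is that data is generated in many stages, and that a classifier needs a layer for each stage. To turn this into a theorem, one needs a natural generative model that can be learned efficiently and on which networks with few layers fail.

Mossel~\cite{Mos16} suggested the symmetric Markov model on a $d$-ary tree of height $h$, with $q$ letters and copying probability $\lam$. For $1/d<\lam<1/\sqrt d$ and large $q$, he separated an efficient recursive algorithm from algorithms that see only low-order moments of the labeled data. This notion of shallowness does not count layers. He therefore asked whether Belief Propagation is uncorrelated with all networks of polynomial size and depth $o(h)$~\cite[Problem 6.2]{Mos16}.

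For unrestricted threshold networks, even a superconstant lower bound would separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$. We restrict the signs of the weights and leave their magnitudes free. The task is to decide whether the root carries a given letter, from the set of leaves that carry it. Monotone networks are a natural class for this task:
\begin{itemize}
\item They contain the optimal classifier. Belief Propagation on this input is a monotone network of depth $h$. Counting the leaves, which is informative when $d\lam^2>1$, takes a single monotone unit.
\item They allow threshold, ReLU and sigmoid units, max-pooling and skip connections, with no bound on weights, precision or Lipschitz constants.
\item Adding one inhibitory unit makes them as strong as general threshold circuits (Section~\ref{sec:signs}).
\end{itemize}
We prove two separations for this class.
\begin{itemize}
\item For fixed parameters in Mossel's regime, we determine the tradeoff between depth and size, up to the constant in the second exponent. Polynomial size is possible at depth $O(h/\log h)$, so the literal answer to his question is negative. The main theorem says that this factor of $\log h$ is all that a monotone network can save.
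\item For suitable models of large degree, not even one layer can be saved. The depth of the network must equal the height of the tree.
\end{itemize}

\subsection{Related Work}

The threshold $d\lam^2=1$ determines whether the counts at the leaves are informative about the root~\cite{KS66,MP03}, and whether reconstruction survives heavy noise~\cite{JM04}. Reconstruction below it, for large alphabets, is due to~\cite{Mos01}.

The closest work on the depth of this problem is by Moitra, Mossel and Sandon~\cite{MMS20}. They rule out $\mathsf{AC}^0$ circuits for the Ising model, on both sides of the threshold. They also construct a $16$-letter chain for which estimating the root is $\mathsf{NC}^1$-complete, which gives a conditional bound for threshold circuits. Koehler and Mossel~\cite{KM22} and Huang and Mossel~\cite{HM25} rule out polynomials of degree $n^c$, the latter everywhere below the threshold. This bounds the depth of networks with polynomial activations; \cite{HM25} singles out ReLU and majority gates as the difficult case.

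For other hierarchical targets, \cite{RDKL26} proves learnability by deep networks, and \cite{RWL26} separates logarithmic from constant depth under smoothness and norm assumptions. The lower bounds of~\cite{KM26} allow arbitrary weights, but concern exact real-valued outputs.

Yao~\cite{Yao89} and H{\aa}stad and Goldmann~\cite{HG91} proved depth hierarchies for monotone threshold circuits that compute specially designed formulas. Rossman~\cite{Ros15} proved correlation bounds against monotone $\mathsf{NC}^1$ for a subgraph problem. The expressive power of monotone neural networks is studied in~\cite{MR22,BBH25}. In our problem the distribution is dictated by the generative model, and the network only has to be correlated with the root.

Our proof borrows several ideas. Replacing a sunflower by its core in the presence of random noise goes back to Razborov~\cite{Raz85} and Rossman~\cite{Ros14}. We use the spread lemma and the accompanying choice of a core~\cite{ALWZ21,FKNP21}, and we find petals in separate random groups as in~\cite{ALWZ21,BCW21}. Our $\chi^2$ recursion is in the spirit of~\cite{JM04}.

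\section{The Hierarchical Generative Model}

\subsection{The tree and the letters}

Let $T$ be the $d$-ary tree of height $h$, with $d\ge2$, root $v_0$ and $n=d^h$ leaves. Leaves have height $0$. Each vertex carries a letter $R(v)\in[q]$, where $q\ge 2$. A child copies its parent with probability $\lam\in(0,1)$, and otherwise draws a uniform letter. This is one coordinate of the i.i.d.\ model (IIDM) of~\cite{Mos16}.

\subsection{The inference problem}

Call $X(v)=\mathbf 1[R(v)=1]$ the \emph{state} of $v$, and put
\[
\alpha=\frac{1-\lam}{q},\qquad \theta=\frac{\lam}{1-\alpha}.
\]
The states form a Markov chain on $T$. A child has state $1$ with probability $\alpha$ if its parent has state $0$, and with probability $\alpha+\lam$ otherwise. The input is the set of leaves in state $1$. Let $P_0$ and $P_1$ be its laws given $X(v_0)=0$ and $X(v_0)=1$. We use the same symbols for subtrees when the height is clear.

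The \emph{advantage} of a real function $g$ of the input is
\[
\Adv(g)=\sup_\tau\big(P_1[g\ge\tau]-P_0[g\ge\tau]\big).
\]

\subsection{Background and clusters}\label{sec:cluster}

Run the chain from state $0$ at the root. We call the result the \emph{background}, write $B$ for its leaves in state $1$, and call its vertices in state $0$ \emph{vacant}.

Open each edge between two vacant vertices independently with probability $\theta$. The \emph{cluster} of a vacant vertex $u$ consists of $u$ and the descendants joined to it by open paths. Write $C(\om)$ for the set of leaves of $T$ in a cluster $\om$. Since $(1-\alpha)\theta=\lam$, changing the states on the cluster to $1$ produces the chain started from state $1$ at $u$. Thus, within the subtree of $u$,
\begin{equation}\label{eq:plant}
B\sim P_0,\qquad B\cup C(\om)\sim P_1 .
\end{equation}

\section{Shallow and Deep Monotone Networks}

\begin{definition}
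A \emph{monotone network} is an acyclic network whose input units are the states of the leaves. Every other unit computes
\[
\phi\big(\psi_1(z_1)+\dots+\psi_m(z_m)\big),
\]
where $z_1,\dots,z_m$ are the values of distinct earlier units and $\phi,\psi_1,\dots,\psi_m$ are nondecreasing real functions, which may depend on the unit. The \emph{size} is the number of units. The \emph{depth} is the largest number of non-input units on a path.
\end{definition}

Taking $\psi_i(z)=w_iz$ with $w_i\ge0$ gives the usual neurons. Each unit takes finitely many values, so rapidly increasing $\psi_i$ also give maximum gates, and by symmetry minimum gates.

The log-likelihood ratio of $P_1$ to $P_0$ satisfies $L_v=\sum_{w}\psi(L_w)$, where the sum is over the children of $v$, the leaves have $L_w=\pm\infty$, and
\[
\psi(z)=\ln\frac{(\alpha+\lam)e^z+1-\alpha-\lam}{\alpha e^z+1-\alpha}.
\]
The function $\psi$ is bounded and increasing. So Belief Propagation for our problem is a monotone network of depth $h$.

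\section{Main Results}

\subsection{Main parameters}

We consider two regimes. Both satisfy $d\lam^2<1<d\lam$.
\begin{itemize}
\item \emph{Fixed degree.} The parameters $d$ and $\lam\in(1/d,1/\sqrt d)$ are fixed, $q\ge q_0(d,\lam)$ is fixed, and $h\to\infty$. This is the regime of~\cite[Problem 6.2]{Mos16}. Constants may depend on $d,\lam,q$.
\item \emph{Large degree.} The degree $d$ exceeds an absolute constant, and
\begin{equation}\label{eq:large}
2\le h\le\frac{\sqrt{\ln d}}{100},\qquad \lam=\frac{(\ln d)^3}{d},\qquad q=\Big\lceil\frac{100\,d}{(\ln d)^5}\Big\rceil .
\end{equation}
\end{itemize}

\subsection{The power of deep networks}

The upper bounds use known ideas. We include them to show that the lower bounds are tight.

\begin{theorem}\label{thm:deep}
\begin{enumerate}
\item In the fixed degree regime, for every $D\ge2$ there is a monotone threshold network of depth at most $D$ and size $n\exp(O(n^{3/D}))$ whose advantage is at least a positive constant.
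\item In the large degree regime, there is a monotone threshold network of depth $h$ and size at most $2n$ with advantage at least $1-2/d$.
\item In both regimes the tree, which determines these networks, can be recovered with high probability in time polynomial in $n$ from unlabeled samples whose coordinates are listed in a fixed unknown order.
\end{enumerate}
\end{theorem}

\subsection{The weakness of shallow networks}

Our main result is the following.

\begin{theorem}\label{thm:fixed}
Fix $d,q\ge2$ and $0<\lam\le(1-1/q)/\sqrt d$. There is $c>0$ such that, for all $h\ge2$ and $1\le D\le ch/\ln h$, every monotone network of depth $D$ and size at most $\exp(n^{c/D})$ has advantage at most $n^{-c/D}$.
\end{theorem}

The hypothesis holds for any $\lam<1/\sqrt d$ once $q$ is large.

\begin{corollary}\label{cor:tight}
In the fixed degree regime, consider monotone networks whose advantage is at least a small enough positive constant. For $2\le D\le ch/\ln h$, their least size at depth $D$ is $\exp(n^{\Theta(1/D)})$. Their least depth at polynomial size is $\Theta(h/\log h)$.
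\end{corollary}

For large degree the depth is determined exactly.

\begin{theorem}\label{thm:exact}
In the large degree regime, every monotone network of depth $h-1$ and size at most $\exp(10^{-4}(\ln d)^2/h)$ has advantage at most $1/\ln d$.
\end{theorem}

This size bound equals $n^{10^{-4}(\ln d)/h^2}$. It is superpolynomial whenever $h=o(\sqrt{\ln d})$, and in particular for every fixed $h$.

Finally, we translate Theorem~\ref{thm:fixed} into the terms of~\cite{Mos16}.

\begin{corollary}\label{cor:tasks}
In the fixed degree regime, consider monotone networks with outputs in $\{0,1\}$ that obey the depth and size bounds of Theorem~\ref{thm:fixed}. Put $\eps=n^{-c/D}$.
\begin{enumerate}
\item If the root letter is uniform, such a network has correlation $O(\sqrt\eps)$ with the Belief Propagation output $\Pr[R(v_0)=1\mid\text{all leaf letters}]$.
\item Apply one such network to the indicators of each letter. Any function of the $q$ outputs equals a uniform root letter with probability at most $1/q+2\eps$.
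\item Give one such network the leaf states of $m$ trees of height $h$, each with $k$ independently evolving coordinates. As the representations at the $m$ roots vary, its acceptance probability changes by at most $mk\eps$.
\end{enumerate}
\end{corollary}

Part 3 concerns the semi-supervised problem. If $mk\eps\to0$, the network cannot tell which subtrees share a label, even when each subtree has already been reconstructed for it.

\section{Proof Ideas}

By~\eqref{eq:plant}, the network has to detect a cluster $C$ planted in a background $B$. We construct a \emph{decoy} $Y$ with two properties:
\begin{itemize}
\item The law of $B\cup Y$ is close to $P_0$ in total variation.
\item Every shallow monotone network $g$ satisfies $g(B\cup Y)\ge g(B\cup C)$ with high probability.
\end{itemize}
Together these bound the advantage of $g$.

The decoy is built one layer at a time. Suppose that, for each unit of depth $j-1$, a decoy does as well as its cluster with probability $\gamma$. Take the union of decoys of many fresh clusters, and call it the \emph{noise}. An elementary lemma shows that, for any sum of such units, the noise does as well as the worst of those clusters. The spread lemma then shows that the noise can replace the true cluster in all but a few subtrees, which we call the \emph{core}. The next decoy consists of the noise and a random selection of the true subtrees. It succeeds when the selection contains the core.

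The selection can contain almost all the true subtrees and still be invisible. We keep each vertex of the cluster, with everything below it, with a small constant probability on each of $s$ levels. A given subtree is then missed with probability $e^{-\Omega(s)}$. Meanwhile the $\chi^2$ distance from $P_0$ stays bounded, because each level contracts it. This is where the Kesten--Stigum condition enters.

For size $S$, cores have $O(D\log S)$ elements. So each layer of the network uses up $O(\log(D\log S))$ levels of the tree. It is important that the core is treated as a fixed context in the induction. It therefore needs no noise from the lower stages, and the errors of the stages do not accumulate.

\section{Discussion}

\subsection{Negative weights}\label{sec:signs}

Our lower bounds do not cover negative weights, and there is a reason. Suppose we add one unit that computes $-\sum_vX(v)$, summed over the leaves. Every linear form in the inputs is a nonnegative combination of the inputs and this unit. By De Morgan's laws, all negative weights of a threshold circuit can be moved to the wires leaving the inputs, at the cost of doubling the size. So the enlarged class simulates all threshold circuits; this is a form of Berkowitz's trick~\cite{Ber82}. The estimator of Theorem~\ref{thm:deep}(1) is in $\mathsf{NC}^1$. Extending Theorem~\ref{thm:fixed} to one inhibitory unit would therefore prove $\mathsf{TC}^0\ne\mathsf{NC}^1$.

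\subsection{The exact threshold}

For a given $q$, Theorem~\ref{thm:fixed} misses the Kesten--Stigum bound by the factor $1-1/q$. The loss comes from conditioning on the background, which replaces $\lam$ by $\theta$.

\begin{conjecture}
Theorem~\ref{thm:fixed} holds whenever $d\lam^2<1$.
\end{conjecture}

\subsection{A stronger hierarchy}

The size bound in Theorem~\ref{thm:exact} is quasipolynomial.

\begin{problem}
For fixed $h\ge3$, are there parameters for which depth $h$ and linear size suffice, while monotone networks of depth $h-1$ need size $\exp(n^{\Omega(1)})$?
\end{problem}

\section{The power of deep networks: proofs}

We prove the three parts of Theorem~\ref{thm:deep} in turn.

\subsection{Fixed degree}

We use a recursive rule of the kind introduced in~\cite{Mos01}. Let $\pi>0$ be the survival probability of the branching process with offspring $\Bin(d,\lam)$, and put $p_0=(\lam\pi/2)^2$. The population tends to infinity on survival. So we may choose $r_0$ such that any generation numbered at least $r_0-1$, with each member retained independently with probability $p_0$, is nonempty with probability at least $\pi/2$.

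Cut the tree into blocks of heights between $r_0$ and $2r_0$. A leaf \emph{fires} if its state is $1$. The top vertex of a block fires if at least two of its children have a firing descendant at the bottom of the block. We claim that a vertex fires with probability at least $p_0$ in state $1$, and at most $\alpha$ in state $0$.

Argue by induction. In state $1$, two given children both copy with probability $\lam^2$. Each then independently has a firing descendant with probability at least $\pi/2$. In state $0$, a given bottom vertex fires with probability at most $(2r_0+1)\alpha$. The subtrees of the children are independent, so the top fires with probability at most $d^2\big(d^{2r_0}(2r_0+1)\alpha\big)^2$. For large $q$ this is at most $\alpha$, and $\alpha\le p_0/2$. The advantage is thus at least $p_0/2$.

Now merge the blocks into at most $\lfloor D/2\rfloor$ bands of height at most $3h/D+2r_0$. The top of a band computes a monotone Boolean function of $O(n^{3/D})$ bits. Writing each such function as an OR of ANDs proves part 1.

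\subsection{Large degree}

Let a vertex fire if at least $d\alpha+d\lam/2$ of its children fire. Suppose that in either state a child's output differs from its state with probability at most $1/d$. Given the parent's state, the number of firing children is binomial, with mean within $1$ of $d\alpha$ or of $d\alpha+d\lam$. By~\eqref{eq:large},
\begin{equation}\label{eq:snr}
d\lam^2/\alpha=(100+o(1))\ln d,\qquad \lam/\alpha=(100+o(1))/(\ln d)^2 .
\end{equation}
An error requires a deviation of at least $d\lam/3$ from a mean of at most $2d\alpha$. By the Chernoff bound its probability is at most $2\exp(-d\lam^2/(54\alpha))\le1/d$. This proves part 2.

\subsection{Learning the tree}

With a uniform root, $\Cov(X(u),X(v))=q^{-1}(1-q^{-1})\lam^{\dist(u,v)}$. Different distances between leaves give covariances that differ by at least $1/(4qn^2)$. So $O(q^2n^4\log n)$ samples determine all distances with high probability. This proves part 3.

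\section{The limited power of shallow networks}

Fix an integer $S\ge n$. We view functions of the input as functions of a set of leaves. Let $\Net_0$ consist of the nondecreasing functions of a single leaf, including constants. Let $\Net_j$ consist of the functions $\phi(f_1+\dots+f_S)$ with $f_i\in\Net_{j-1}$ and $\phi$ nondecreasing. A monotone network of depth at most $j$ and size at most $S$ computes a function in $\Net_j$. Every $f\in\Net_j$ is nondecreasing, and $f(A\cup\cdot)\in\Net_j$ for every fixed set $A$.

\subsection{Dominating a sum}

\begin{lemma}\label{lem:sum}
Let $f_1,\dots,f_S$ be nondecreasing set functions and $Z=\sum_if_i$. Let $C^1,\dots,C^r$ be sets, and let $Y^1,\dots,Y^r$ be independent random sets such that
\[
\Pr[f_i(Y^b)\ge f_i(C^b)]\ge\gamma\qquad\text{for all }i,b .
\]
If $r\ge28\gamma^{-2}\ln S$, then $Y=\bigcup_bY^b$ satisfies $Z(Y)\ge\min_bZ(C^b)$ with probability at least $1-1/(2S)$.
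\end{lemma}

\begin{proof}
Put $M=\lceil12\gamma^{-1}\ln S\rceil$, so that $\gamma r\ge2M$. Let $I_{ib}$ be the indicator of the event in the hypothesis. Let $\tau_i$ be the $M$th largest of $f_i(C^1),\dots,f_i(C^r)$, and put
\[
e_{ib}=(f_i(C^b)-\tau_i)_+,\qquad E_b=\sum_ie_{ib}.
\]
Then $Z(C^b)\le\sum_i\tau_i+E_b$.

Except with probability $S(1-\gamma)^M\le S^{-11}$, we have $f_i(Y)\ge\tau_i$ for all $i$. For each $i$, fewer than $M$ of the $e_{ib}$ are nonzero. So on this event
\[
f_i(Y)\ge\tau_i+\max_bI_{ib}e_{ib}\ge\tau_i+\frac1M\sum_bI_{ib}e_{ib}.
\]
If some $E_b$ is zero we are done. Otherwise, the variables $T_b=\sum_iI_{ib}e_{ib}/E_b$ are independent, lie in $[0,1]$, and have means at least $\gamma$. By the Chernoff bound, $\sum_bT_b\ge M$ except with probability $e^{-M/4}\le S^{-3}$. In that case
\[
Z(Y)\ge\sum_i\tau_i+\frac1M\sum_bT_bE_b\ge\sum_i\tau_i+\min_bE_b\ge\min_bZ(C^b).
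\]
Finally, $S^{-11}+S^{-3}\le1/(2S)$.
\end{proof}

\subsection{Hitting a spread family}

We use the spread lemma in the following form.

\begin{theorem}[\cite{FKNP21}, building on \cite{ALWZ21}]\label{thm:spread}
There is an absolute constant $C_0$ with the following property. Let $F$ be a random subset of a finite set, with $|F|\le m$ and $\Pr[A\subseteq F]\le x^{|A|}$ for every $A$. If $C_0x\ln(2m)\le p\le1$, then a subset containing each element independently with probability $p$ contains a possible value of $F$ with probability at least $1/2$.
\end{theorem}

Below, each $\Omega_u$ is a finite probability space without null points, with a distinguished subset $\Omega_u^*$. Products carry the product measure. A random subset $Q\subseteq\Omega_u$ has \emph{rate} $\zeta$ if
\begin{equation}\label{eq:rate}
\Pr[Q\cap E=\emptyset]\le e^{-\zeta\Pr[E]}\qquad\text{for all }E\subseteq\Omega_u^* .
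\end{equation}

\begin{lemma}\label{lem:hit}
There is an absolute constant $C_1$ with the following property. Let $1\le|U|\le S$ and $\beta\ge1$. Let $\cA\subseteq\prod_{u\in U}\Omega_u^*$ be nonempty, with
\[
\Pr[\cA\mid\om_A=\xi]\le(2\beta)^{|A|}\Pr[\cA]\qquad\text{for all }A\subseteq U\text{ and all }\xi .
\]
If the sets $Q_u$ are independent and have rate $\zeta\ge C_1\beta\ln^2S$, then $\prod_uQ_u$ meets $\cA$ with probability at least $1-1/(4S)$.
\end{lemma}

\begin{proof}
Given the other sets, the event in question says that $Q_u$ meets a certain subset of $\Omega_u^*$. Replace the $Q_u$, one at a time, by sets that contain each point $x$ independently with probability $1-e^{-\zeta\Pr[x]}$. These give equality in~\eqref{eq:rate}, so the success probability does not increase. Rates of independent sets of this kind add under unions. It is therefore enough to obtain success probability $1/2$ at rate $\zeta_0=8C_0\beta\ln(2S)$.

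Split each point $x$ of each space into $M_x=\lceil M\Pr[x]\rceil$ copies, where $M$ is so large that $M_x\le2M\Pr[x]$ and $p=2C_0\beta\ln(2S)/M\le1/2$. Draw $\om$ conditioned on $\cA$, and let $F$ consist of a uniform copy of each coordinate. By the hypothesis and Bayes' rule, $F$ contains any given $i$ copies with probability at most $(2\beta/M)^i$. By Theorem~\ref{thm:spread}, a $p$-random set of copies contains a value of $F$ with probability at least $1/2$. It contains a copy of $x$ with probability $1-(1-p)^{M_x}\le1-e^{-\zeta_0\Pr[x]}$, independently over $x$. The claim follows.
\end{proof}

\subsection{One layer}

A \emph{system} consists of an index set $V$ with $|V|\le S$, and the following for each $u\in V$.
\begin{itemize}
\item A space $\Omega_u$ of \emph{patterns}. The patterns in $\Omega_u^*$ are called \emph{slim}.
\item For each pattern $\om$, a set of leaves $C(\om)$, and the law of a random set of leaves called a \emph{decoy} of $\om$.
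\item A random list of patterns, the \emph{pool}. It is divided into $2r$ groups, each of which has rate $\zeta$. The groups need not be independent.
\end{itemize}
To sample the \emph{noise} $N_u$, draw a pool, draw conditionally independent decoys of its entries, and take their union.

For $U\subseteq V$, draw independent patterns $\om=(\om_u)_{u\in U}$. Let $C_U$ be the union of the sets $C(\om_u)$, and $Y_U$ the union of conditionally independent decoys of the $\om_u$. Let $N_U$ be the union of noises $N_u$ that are independent of each other and of $\om$. Fix $\gamma>0$, $\beta>1$ and an integer $\ell\ge1$.

\begin{definition}
We say that $\om$ is \emph{matched} for $f$ if every $\om_u$ is slim and
\[
\Pr[f(Y_U)\ge f(C_U)\mid\om]\ge\gamma .
\]
A \emph{core} of $\om$ for $f$ is a set $J\subseteq U$ with $|J|\le\ell$ and
\[
\Pr[f(C_J\cup N_U)\ge f(C_U)\mid\om]\ge1-1/S .
\]
\end{definition}

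\begin{lemma}\label{lem:layer}
Suppose that
\begin{equation}\label{eq:pool}
r\ge28\gamma^{-2}\ln S,\qquad \zeta\ge C_1\beta\ln^2S .
\end{equation}
Suppose also that for every $U\subseteq V$ and $f\in\Net_{j-1}$, the pattern $\om$ is matched for $f$ except with probability $\sigma$. Then for every $U\subseteq V$ and $g\in\Net_j$, the pattern $\om$ has a core for $g$ except with probability $\max(2S\sigma,\beta^{-\ell})$.
\end{lemma}

\begin{proof}
Write $g=\phi(Z)$ with $Z=\sum_if_i$. A core for $Z$ is a core for $g$. Let $\cB$ be the set of $\om$ with no core for $Z$, and suppose that $\Pr[\cB]>\max(2S\sigma,\beta^{-\ell})$.

Choose $J\subseteq U$ and $\xi$ to maximize $\beta^{-|J|}\Pr[\cB\mid\om_J=\xi]$. Comparison with $J=\emptyset$ gives $|J|\le\ell$. Also $J\ne U$, since otherwise $U$ would be a core of every $\om$. Put $U'=U\setminus J$, and let $\cB'$ be the set of patterns $\om'$ on $U'$ with $(\xi,\om')\in\cB$. By maximality,
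\[
\Pr[\cB']\ge\Pr[\cB]>2S\sigma,\qquad \Pr[\cB'\mid\om'_A=\xi']\le\beta^{|A|}\Pr[\cB']
\]
for all $A\subseteq U'$ and all $\xi'$.

The set $C_J$ is fixed by $\xi$. So the functions $f_i'=f_i(C_J\cup\cdot)$ are fixed members of $\Net_{j-1}$. Put $Z'=\sum_if_i'$. Let $\cA$ consist of the members of $\cB'$ that are matched for every $f_i'$. The hypothesis, applied on $U'$, gives $\Pr[\cA]\ge\Pr[\cB']-S\sigma\ge\Pr[\cB']/2$. Hence $\cA$ satisfies the condition of Lemma~\ref{lem:hit}.

Draw the pools. Call an index $b\le2r$ successful if the product of the $b$th groups over $u\in U'$ meets $\cA$. Each index fails with probability at most $1/(4S)$. By Markov's inequality, at least $r$ succeed except with probability $1/(2S)$.

Given such pools, choose $\om^1,\dots,\om^r\in\cA$ from different successful indices. Let $Y^b\subseteq N_U$ be the union of the decoys of the entries that form $\om^b$. These sets are conditionally independent, and each $\om^b$ is matched for every $f_i'$. By Lemma~\ref{lem:sum}, except with probability $1/(2S)$,
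\[
Z(C_J\cup N_U)\ \ge\ \min_bZ'\big(C_{U'}(\om^b)\big)\ \ge\ \min_{\om'\in\cB'}Z'\big(C_{U'}(\om')\big).
\]
The last minimum does not depend on the noise. If $\om'$ attains it, then $J$ is a core of $(\xi,\om')\in\cB$. This is a contradiction.
\end{proof}

\subsection{Hiding a perturbation}

Write $\|\tau\|_P^2=\sum_x\tau(x)^2/P(x)$ for a signed measure $\tau$ supported on the support of $P$, and $\chi(\mu,P)=\|\mu-P\|_P$. We use three standard facts: $\chi^2$ is jointly convex, $1+\chi^2$ is multiplicative over products, and total variation distance is at most $\chi$.

\begin{lemma}\label{lem:chi}
Let $\mu^0,\mu^1$ be laws at some height, with $\chi(\mu^1,P_1)\le1$, and put $\bar P=\alpha P_1+(1-\alpha)P_0$. Suppose that $x,y\ge0$ and that
\[
\nu=\big(\bar P+\lam x(\mu^1-P_0)+\lam y(\mu^0-P_0)\big)^{\otimes d}
\]
is a law at the next height. Then
\[
1+\chi^2(\nu,P_0)\le\exp\Big(d\theta^2\big(x\sqrt{2/\alpha}+y\,\chi(\mu^0,P_0)\big)^2\Big).
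\]
\end{lemma}

\begin{proof}
At the next height, $P_0=\bar P^{\otimes d}$. Since $\bar P\ge\alpha P_1$ and $\bar P\ge(1-\alpha)P_0$,
\[
\|\mu^1-P_0\|_{\bar P}^2\le\frac2\alpha+\frac1{1-\alpha}\le\frac2{\alpha(1-\alpha)},\qquad
\|\mu^0-P_0\|_{\bar P}^2\le\frac{\chi^2(\mu^0,P_0)}{1-\alpha}.
\]
Apply the triangle inequality, the bound $\lam^2/(1-\alpha)\le\theta^2$, and multiplicativity.
\end{proof}

\subsection{Large degree}

We begin with the simpler construction, which proves Theorem~\ref{thm:exact}. Put $L=\ln d$ and
\begin{gather*}
S=\lfloor e^{10^{-4}L^2/h}\rfloor,\qquad \beta=d^{1/20},\qquad \ell=\lfloor L/140\rfloor,\qquad \delta=1/30,\qquad\gamma=\delta^\ell/2,\\
r=\zeta=\lceil d^{1/15}\rceil,\qquad K=2r\zeta,\qquad p=\alpha+\lam .
\end{gather*}
For large $d$ we have $S\ge n$, $K\le d^{1/7}$, $\theta\le p\le L^5/d$ and $\gamma^{-2}\le4d^{1/20}$. In particular~\eqref{eq:pool} holds.

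\paragraph{The systems.}
Start a background from state $0$ at each child of the root, and condition on it. For $0\le j\le h-1$, let $V_j$ be the set of vacant vertices of height $j$. Put $\theta_j=\theta$ for $j<h-1$, and $\theta_{h-1}=p$.
\begin{itemize}
\item A pattern at $u\in V_j$ is the cluster of $u$ with probability $\theta_j$, and is empty otherwise. All patterns are slim. For $j\ge1$, a nonempty pattern is specified by independent patterns $\om_v$ at the vacant children $v$ of $u$.
\item Every group of the pool contains the empty pattern. With probability $K\theta_j$, one uniformly chosen group also contains a fresh cluster of $u$, and we then call $u$ \emph{blocked}. A group meets a set $E$ of nonempty patterns with probability $\zeta\Pr[E]$, so it has rate $\zeta$.
\item Decoys of empty patterns, and all decoys at leaves, are empty. For any other pattern, draw a noise $N_v$ at each vacant child $v$, and mark each such child independently with probability $\delta$. The decoy is the union of all the $N_v$ and of the sets $C(\om_v)$ for marked, unblocked $v$.
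\end{itemize}

\paragraph{Cores exist.}
We claim that, for $U\subseteq V_j$ and $g\in\Net_j$, a core exists except with probability $\sigma_j=(2S)^j\beta^{-\ell}$. If $j=0$ and $g$ depends on the leaf $v$, then $U\cap\{v\}$ is a core.

Assume the claim for $j-1$, and let $U\subseteq V_j$ and $f\in\Net_{j-1}$. Condition on which patterns on $U$ are nonempty, and let $W$ be the set of vacant children of those vertices. Except with probability $\sigma_{j-1}$, the patterns on $W$ have a core $J$ for $f$. With probability at least $1-1/S-\ell Kp\ge1/2$, the noise satisfies the inequality that defines the core and blocks no vertex of $J$. Independently, all of $J$ is marked with probability at least $\delta^\ell$. So $\om$ is matched for $f$, and Lemma~\ref{lem:layer} gives the claim for $j$.

\paragraph{The decoys are hidden.}
Now average over the background as well. Let $\nu_j$ be the law of the background together with a decoy of a fresh cluster, below a vacant vertex of height $j$. Then $\nu_0=P_0$. A child is vacant and blocked with probability $K\lam$. It is vacant, unblocked, in the cluster and marked with probability $\lam\delta(1-K\theta)$. Hence
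\[
\nu_{j+1}=\big(\bar P+\lam\delta(1-K\theta)(P_1-P_0)+\lam K(\nu_j-P_0)\big)^{\otimes d}.
\]
If $1+\chi^2(\nu_j,P_0)\le d^{1/4}$, then $K\chi(\nu_j,P_0)=o(\alpha^{-1/2})$. Lemma~\ref{lem:chi} and~\eqref{eq:snr} give
\[
1+\chi^2(\nu_{j+1},P_0)\le d^{200\delta^2+o(1)}\le d^{1/4}.
\]
So this bound holds for all $j\le h-1$.

\paragraph{The root.}
Let $U=V_{h-1}$, the set of all children of the root. Then $B\cup C_U\sim P_1$. Mark each child with probability $\alpha/p$. Let $Y$ be the union of $N_U$ and of the sets $C(\om_v)$ for marked, unblocked children $v$.

For $g\in\Net_{h-1}$, apply the claim to $g(B\cup\cdot)$. This gives
\[
\Pr[g(B\cup Y)<g(B\cup C_U)]\le\sigma_{h-1}+\frac1S+\ell\Big(\frac\lam p+Kp\Big)\le\frac{5/7+o(1)}{L},
\]
where we used~\eqref{eq:snr} and $\sigma_{h-1}\le e^{-10^{-4}L^2}$. The law of $B\cup Y$ is $\big(\bar P+Kp(\nu_{h-1}-\bar P)\big)^{\otimes d}$. Since $\chi^2(\nu_{h-1},\bar P)\le2d^{1/4}$, its $\chi^2$ distance from $P_0$ is at most
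\[
\exp(2d^{5/4}K^2p^2)-1=O(d^{-2/5}).
\]
Therefore $\Adv(g)\le1/L$ for large $d$. This proves Theorem~\ref{thm:exact}. \qed

\subsection{Fixed degree}

\begin{proposition}\label{prop:fixed}
Suppose that $d\theta^2<1$. There are constants $A$ and $\ell_0$, depending only on $d,\lam,q$, with the following property. If $S\ge n$ and the integer $\ell\ge\ell_0$ satisfies
\[
\ell\ge(D+1)\ln(4S),\qquad h\ge A(D+1)\ln\ell,
\]
then every $g\in\Net_D$ has $\Adv(g)\le4/\ell+2/S$.
\end{proposition}

\begin{proof}
\emph{Parameters.} Put $\kappa=d\theta^2$ and $\rho=(1+\kappa)/2$. Since $d\theta<\sqrt d$, we can choose $x_*\in(0,1]$ such that
\begin{equation}\label{eq:xstar}
e^{\kappa x}-1\le\rho x,\qquad e^{d\theta x}-1\le\sqrt d\,x\qquad\text{for }0\le x\le2x_* .
\end{equation}
Choose $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
\big(\sqrt{x_*}+\delta\sqrt{2/\alpha}\big)^2\le x_*/\rho .
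\end{equation}
Take $\beta=e$, $\gamma=1/2$, $r=\ell^2$, $\zeta=\ell^3$ and $K=8r\zeta$. Since $\ln S\le\ell$, condition~\eqref{eq:pool} holds for large $\ell_0$.

Let $s=\lceil A_1\ln\ell\rceil$, with $A_1$ so large that
\[
(1-\delta)^s\le\ell^{-2},\qquad\rho^s\le1/(2K^2).
\]
Put $\eta=x_*d^{-s}/2$. Let $a=\lceil A_2\ln\ell\rceil$, where $A_2$ is large compared with $A_1$. Thus $\rho^a$, and with it $\kappa^a$, is smaller than any negative power of $\ell$ that we need below. Put $t=a+2s$, and choose $A$ so that $h\ge(D+1)t$.

\medskip
\emph{The systems.} Condition on the background. For $0\le j\le D$, let $V_j$ be the set of vacant vertices of height $jt$. A pattern at $u\in V_j$ is a cluster of $u$. For $j=0$ every pattern is slim, the noise is empty, and no vertex is blocked.

For $j\ge1$, let $G(\om)$ and $W(\om)$ be the sets of vertices of $\om$ at depths $a$ and $t$ below $u$. Given the first $t$ levels, the parts $\om_v$ of $\om$ below the vertices $v\in W(\om)$ are independent patterns.
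\begin{itemize}
\item A pattern is slim if $|G(\om)|\le z$, where $z=\theta^{-a}/(\ell^2K)$.
\item The pool consists of $K$ independent patterns, conditioned on their sets $G$ being pairwise disjoint. It is divided into $2r$ groups of size $4\zeta$. Given a pattern $\om$ and an independent pool at $u$, we call $u$ \emph{blocked} if $G(\om)$ meets the set $G$ of some entry of the pool.
\item To form a decoy of $\om$, mark each of its vertices at depths $t-s+1,\dots,t$ independently with probability $\delta$. Call $v\in W(\om)$ \emph{selected} if it or one of its ancestors is marked. Draw a noise $N_v$ for each $v\in W(\om)$. The decoy is the union of all the $N_v$ and of the sets $C(\om_v)$ for selected, unblocked $v$.
\end{itemize}

The next three estimates hold for every background.

First, $|G(\om)|$ is dominated by generation $a$ of a branching process with offspring $\Bin(d,\theta)$. Iterating its generating function and using~\eqref{eq:xstar} gives $\E(1+x_*d^{-a/2})^{|G|}\le2$. So a pattern fails to be slim with probability at most
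\begin{equation}\label{eq:fat}
2\exp\Big(-\frac{x_*\kappa^{-a/2}}{2\ell^2K}\Big)\le e^{-2\ell}.
\end{equation}

Second, each group has rate $\zeta$. A given vertex lies in $G$ with probability at most $\theta^a$, so two independent sets $G$ meet with probability at most $\kappa^a$. The disjointness event therefore has probability at least $1-K^2\kappa^a\ge7/8$. Given that one entry is a specified slim pattern, it has probability at least $7/8-Kz\theta^a\ge3/4$. Let $E$ be a set of slim patterns and put $y=4\zeta\Pr[E]$. If $y\ge1$, a group misses $E$ with probability at most $\frac87e^{-y}\le e^{-y/4}$. If $y<1$, Bonferroni's inequality shows that it meets $E$ with probability at least $\frac34y-\frac12y^2\ge y/4$. This proves~\eqref{eq:rate}.

Third, a vertex with a given slim pattern is blocked with probability at most $\frac87Kz\theta^a\le2\ell^{-2}$.

\medskip
\emph{Cores exist.} We claim that, for $U\subseteq V_j$ and $g\in\Net_j$, a core exists except with probability $\sigma_j=(4S)^je^{-\ell}$. The case $j=0$ is as before.

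Assume the claim for $j-1$, and let $U\subseteq V_j$ and $f\in\Net_{j-1}$. Put $W=\bigcup_{u\in U}W(\om_u)$. Condition on the first $t$ levels of the patterns and apply the claim to $W$. Then use~\eqref{eq:fat} at no more than $2n\le e^\ell$ vertices. Except with probability $\sigma_{j-1}+e^{-\ell}\le2\sigma_{j-1}$, the patterns on $W$ have a core $J$ for $f$, and all patterns on $U$ and $W$ are slim.

For such $\om$, each vertex of $J$ is unselected or blocked with probability at most $3\ell^{-2}$. If none is, then $Y_U\supseteq C_J\cup N_W$. Since $C_U=C_W$,
\begin{equation}\label{eq:match}
\Pr[f(Y_U)\ge f(C_U)\mid\om]\ge1-1/S-3/\ell\ge\gamma .
\end{equation}
Lemma~\ref{lem:layer}, with $\sigma=2\sigma_{j-1}$, gives the claim for $j$.

\medskip
\emph{The noise is hidden.} Now average over the background below a vacant vertex $u$ of height $jt$. In this subtree, let $\nu_j^0$ be the law of $B\cup N_u$. Let $\nu_j^1$ be the law obtained by also adding $C(\om)$, for an independent pattern $\om$, when $u$ is unblocked. We show by induction that
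\begin{equation}\label{eq:hidden}
\chi^2(\nu_j^0,P_0)\le\eta,\qquad\chi^2(\nu_j^1,P_1)\le\eta .
\end{equation}
Both distances vanish for $j=0$. Assume~\eqref{eq:hidden} for $j-1$. We climb the next $t$ levels in three steps.

\smallskip
\emph{Step 1: the $s$ levels with marks.} Consider a vertex of a pattern at height $(j-1)t+i$, and the union of the background and the decoy below it. Let $\mu_i^1$ be the law of this set if the vertex or an ancestor is marked, and $\mu_i^0$ its law otherwise. Then $\mu_0^0=\nu_{j-1}^0$ and $\mu_0^1=\nu_{j-1}^1$. For $i<s$,
\begin{align*}
\mu_{i+1}^1&=\big(\alpha P_1+\lam\mu_i^1+(1-\alpha-\lam)P_0\big)^{\otimes d},\\
\mu_{i+1}^0&=\big(\bar P+\lam\delta(\mu_i^1-P_0)+\lam(1-\delta)(\mu_i^0-P_0)\big)^{\otimes d}.
\end{align*}
The first recursion, with $P_1$ in place of $\mu_i^1$, produces $P_1$. So convexity and multiplicativity give $1+\chi^2(\mu_i^1,P_1)\le(1+\eta)^{d^i}\le2$ for $i\le s$. Lemma~\ref{lem:chi} therefore applies to the second recursion. By~\eqref{eq:xstar} and~\eqref{eq:delta}, it preserves the bound $\chi^2(\mu_i^0,P_0)\le x_*$.

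\smallskip
\emph{Step 2: the next $s$ levels.} Here the second recursion holds with $\delta=0$. By Lemma~\ref{lem:chi} and~\eqref{eq:xstar}, each level multiplies $\chi^2$ by at most $\rho$. Put $\mu=\mu_{2s}^0$ and $\eps=\chi^2(\mu,P_0)$. Then
\begin{equation}\label{eq:damp}
\eps\le\rho^sx_*\le x_*/(2K^2),\qquad\text{so}\qquad(1+\eps)^{K^2}\le1+x_* .
\end{equation}

\smallskip
\emph{Step 3: the $a$ levels of the pool.} Condition on the background down to depth $a$ below $u$. Let $\cU$ be the union of the sets $G$ in the pool. These sets are disjoint, and the disjointness event involves only the first $a$ levels. So, given $\cU$, the subtrees at depth $a$ are independent. Those rooted in $\cU$ have law $\mu$, and the others have their background laws. Expanding the second moment of the likelihood ratio and using convexity,
\[
\chi^2(\nu_j^0,P_0)\le\E\big[(1+\eps)^{|\cU\cap\cU'|}-1\big],
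\]
where $\cU'$ is a conditionally independent copy of $\cU$.

The integrand is nonnegative, so removing the disjointness conditioning from both pools costs a factor of at most $(8/7)^2\le2$. After that, $|\cU\cap\cU'|$ is at most a sum of $K^2$ pairwise intersections. Each is dominated by generation $a$, of size $Z_a$, of a branching process with offspring $\Bin(d,\theta^2)$. By Jensen's inequality, \eqref{eq:damp} and~\eqref{eq:xstar},
\begin{equation}\label{eq:nu0}
\chi^2(\nu_j^0,P_0)\le2\,\E\big[(1+x_*)^{Z_a}-1\big]\le2\rho^ax_* .
\end{equation}

For $\nu_j^1$, first consider an auxiliary law $\tilde\nu$. In it, the subtrees rooted in $G(\om)$ have law $P_1$, those rooted in $\cU\setminus G(\om)$ have law $\mu$, and the others have their background laws. With $\cU$ empty this would be $P_1$. Conditioning also on $G(\om)$, the calculation above gives $\chi^2(\tilde\nu,P_1)\le2\rho^ax_*$.

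The laws $\nu_j^1$ and $\tilde\nu$ differ only through the event that $u$ is blocked, which has probability $\eps'\le2K\kappa^a$. Thus
\[
\nu_j^1=\tilde\nu-\tau_1+\tau_0,\qquad0\le\tau_1\le\tilde\nu,\qquad0\le\tau_0\le\nu_j^0,
\]
where $\tau_0$ and $\tau_1$ have mass $\eps'$. Whenever $0\le\tau\le\nu$ has mass $\eps'$, Cauchy--Schwarz gives $\|\tau\|_P^2\le\eps'+\|\tau\|_P\,\chi(\nu,P)$, and hence $\|\tau\|_P^2\le2\eps'+\chi^2(\nu,P)$. Apply this to $\tau_1$ with $P_1$, and to $\tau_0$ with $P_0$. Comparing the laws of the children's states shows that $P_0\le(1-\theta)^{-d}P_1$. So $\|\tau_0\|_{P_1}^2\le(1-\theta)^{-d}\|\tau_0\|_{P_0}^2$. The triangle inequality now gives $\chi^2(\nu_j^1,P_1)=O(K\rho^a)$. For large $A_2$, this and~\eqref{eq:nu0} prove~\eqref{eq:hidden}.

\medskip
\emph{The root.} Let $\om$ be the cluster of the root, so that $B\cup C(\om)\sim P_1$. Let $W$ be the set of its vertices of height $Dt$. Form a decoy $Y$ as above, with noises $N_v$ for $v\in W$ and marks at heights $Dt,\dots,Dt+s-1$.

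For $g\in\Net_D$, the argument that gave~\eqref{eq:match}, applied to $g(B\cup\cdot)$, shows that
\[
\Pr[g(B\cup Y)<g(B\cup C(\om))]\le2\sigma_D+1/S+3/\ell\le2/S+3/\ell .
\]
Apply Step 1, and then Step 2 all the way to the root. Since $h\ge Dt+2s$, the law of $B\cup Y$ has $\chi^2$ distance at most $1/K^2$ from $P_0$. Its total variation distance is therefore at most $1/\ell$. Adding the two errors proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Since $\alpha<1/q$, the hypothesis gives $d\theta^2<1$. As $D\ge1$, a small choice of $c$ forces $h$ to be large. Put $y=n^{c/D}$, so that $y\ge h^{\ln d}\ge h^{2/3}$. Take $S=\lceil e^{y^2}\rceil$ and $\ell=\lceil y^4\rceil$. Then $S\ge n$, $\ell\ge\ell_0$ and $(D+1)\ln(4S)\le2hy^2\le\ell$. Also
\[
A(D+1)\ln\ell\le10AD\ln y=10Ac\,h\ln d\le h
\]
for small $c$. Proposition~\ref{prop:fixed} bounds the advantage by $4/\ell+2/S\le1/y$.
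\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
In the stated range, $\ln n\le n^{O(1/D)}$. The first claim therefore follows from Theorems~\ref{thm:deep} and~\ref{thm:fixed}. If $D\le ch/(3\ln h)$, then $n^{c/D}\ge h^2$, so the size must be superpolynomial. If $D\ge3h\ln d/\ln h$, then $n^{3/D}\le h$, so polynomial size suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
For part 1, let $F$ be the output and $X=X(v_0)$. Their squared correlation is the product of $\Cov(F,X)/\Var X\le\eps$ and $\Cov(F,X)/\Var F\le1$. The posterior $\hat X=\E[X\mid\text{leaf letters}]$ satisfies $\Cov(F,\hat X)=\Cov(F,X)$. The same identity for the network of Theorem~\ref{thm:deep}(1) shows that $\Var\hat X$ is bounded below. This proves part 1.

For part 2, couple two root letters by using the same copying edges and the same fresh letters. Only the indicators of those two letters change, and each changes in one direction. So the vector of outputs changes with probability at most $2\eps$, which gives the bound.

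For part 3, change the $mk$ root letters one at a time. Fixing the inputs from all other trees and coordinates leaves a monotone network on one tree. Each change therefore moves the acceptance probability by at most $\eps$.
\end{proof}

\end{document}
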